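# Sharp Data Complexity Estimates for Uniform Learning with Fourier Neural Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kovachki, Lanthaler and Mhaskar proved that operators approximated by Fourier neural operators (FNOs) at an algebraic rate $\gamma$ can be learned in mean square from algebraically many samples. They asked what remains of this in the uniform norm. We determine the answer for ReLU FNOs. On every compact input set containing a ball of smooth functions, the number of samples needed for accuracy $\epsilon$ is $\exp(\Theta(\epsilon^{-5/\gamma}))$, so the sampling width has exact order $(\log n)^{-\gamma/5}$. Neither randomized adaptive sampling nor arbitrary deterministic linear measurements improve this order. For all convex Hölder-bounded input sets, we express the sample complexity through the metric entropy of the inputs. For a single architecture, we show that it is governed by the number of parameters *outside* the Fourier multipliers. The upper bounds replace parameter counting by a two-party communication protocol.

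## 1 Introduction

A neural operator is trained on finitely many input/output pairs and then serves as a surrogate on new inputs. If these inputs follow the training distribution, a mean square guarantee is appropriate. If they are produced by an optimizer or a solver for an inverse problem, one needs a guarantee for every admissible input. This paper determines how much data the second kind of guarantee costs for the Fourier neural operator [11].

Kovachki, Lanthaler and Mhaskar [9] showed that learning operators of finite smoothness requires exponentially many samples; see [1, 3] for later developments. They then introduced the space $\mathsf A^\gamma$ of operators that FNOs of size $m$ approximate uniformly with error $O(m^{-\gamma})$. On its unit ball they obtained an algebraic mean square rate [9, Theorem 3.3]. In [9, Remark 3.5] they ask whether this theorem can be strengthened to the uniform norm, and predict that no algebraic rate is possible.

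Their prediction rests on finite-dimensional results. Grohs and Voigtlaender [8] found the optimal algebraic rate of uniform recovery on ReLU approximation spaces. It is at most the reciprocal of the input dimension, and it vanishes for unbounded depth. Berner, Grohs and Voigtlaender [2] proved lower bounds for a fixed architecture that are exponential in the depth and the input dimension.

The closest work on operators is by Grohs, Lanthaler and Trautner [7]. For closely related approximation spaces, they confirmed that the optimal algebraic exponent in the uniform norm is zero. This leaves open whether the cost is quasi-polynomial or exponential, and what replaces the input dimension when that dimension is infinite. We answer both questions.

**Lower bounds.** Consider FNOs on $[0,1]^d$ with Fourier cut-off $\kappa$, channel width $d_c$, depth $L$ and parameter bound $B$. Put

$$q=d_c(d_c+\kappa^d)L,\qquad \Lambda=(d_cB)^L/\epsilon. \tag{1.1}$$

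On a ball of smooth inputs, uniform accuracy $\epsilon$ requires

1. at least $\Lambda^{cq}$ samples for this architecture;
2. at least $\exp(c\epsilon^{-5/\gamma})$ samples, or linear measurements of any kind, for the unit ball of $\mathsf A^\gamma$.

The second bound is a special case of a formula for convex Hölder-bounded input sets.

**Upper bounds.** We match these bounds up to the constants in the exponents. A covering argument in parameter space, as used in [9], cannot do this. It involves all $\kappa^dd_c^2L$ parameters, which exceeds $q$ by a factor of order $\min\{d_c,\kappa^d\}$, and it gives the exponent $6$ in place of $5$. We instead bound the information that passes between the parameters and the input during one evaluation.

### 1.1 Outline

Section 2 gives the setting, the lower bounds and an overview of their proofs. Section 3 contains the upper bounds and the resulting exact widths. Section 4 concludes. The detailed proofs are in Appendices A–C.

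## 2 Lower bounds in the uniform norm

### 2.1 FNOs and their approximation spaces

Let $D=[0,1]^d$, $L^2=L^2(D;\mathbb R)$ and $\sigma(t)=\max\{t,0\}$. As in [9], an FNO is a map

$$\Psi=Q\circ\mathcal L_L\circ\dots\circ\mathcal L_1\circ P,\qquad \mathcal L_j(v)=\sigma(W_jv+K_jv+b_j).$$

The matrices $P\in\mathbb R^{d_c\times1}$, $W_j\in\mathbb R^{d_c\times d_c}$ and $Q\in\mathbb R^{1\times d_c}$ act pointwise. The nonlocal terms and the biases are real-valued and given by

$$K_jv=\sum_{|k|_\infty<\kappa}\widehat P_{j,k}\,\widehat v(k)\,e^{2\pi ik\cdot x},\qquad b_j=\sum_{|k|_\infty<\kappa}\widehat b_{j,k}\,e^{2\pi ik\cdot x}.$$

For $B\ge1$, let $\mathsf{FNO}_{\kappa,d_c,L,B}$ be the set of such maps whose parameters have modulus at most $B$. This set increases with each index: we may pad with zeros and append identity layers, since hidden states are nonnegative. Up to constants, $q$ counts the parameters other than the multipliers $\widehat P_{j,k}$.

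The model classes of [9] are

$$\Sigma_m=\mathsf{FNO}_{\lfloor m^{1/d}\rfloor,\,m,\,m,\,e^m}.$$

By running networks in parallel, a linear combination of $j$ elements of $\Sigma_m$ with coefficients in $[-1,1]$ lies in $\Sigma_{jm}$.

Fix a compact set $\mathcal K\subset L^2$ and write $\|\mathcal G\|_{\mathcal K}=\sup_{u\in\mathcal K}\|\mathcal G(u)\|_{L^2}$. The unit ball of $\mathsf A^\gamma$, $\gamma>0$, is

$$\mathsf U^\gamma=\Big\{\mathcal G\in C(\mathcal K;L^2):\ \|\mathcal G\|_{\mathcal K}+\sup_{m\ge1}m^\gamma\inf_{\Psi\in\Sigma_m}\|\mathcal G-\Psi\|_{\mathcal K}\le1\Big\}.$$

We identify real-valued functionals with operators whose outputs are constant functions. For $\alpha\in(0,1]$, we write $\|u\|_\alpha\le M$ if $|u(x)|\le M$ and $|u(x)-u(y)|\le M|x-y|_\infty^\alpha$ on $D$. A set is *Hölder-bounded* if all its elements satisfy this for one pair $(\alpha,M)$. A *$C^s$-ball* is a set $\{u:\|u\|_{C^s(D)}\le c_0\}$ with $c_0>0$ and $s\ge1$ an integer.

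### 2.2 Three notions of data complexity

The sampling width of a class $\mathsf F\subset C(\mathcal K;L^2)$ is

$$s_n(\mathsf F)=\inf_{u_1,\dots,u_n\in\mathcal K}\ \inf_{\mathcal D}\ \sup_{\mathcal G\in\mathsf F}\big\|\mathcal G-\mathcal D(\mathcal G(u_1),\dots,\mathcal G(u_n))\big\|_{\mathcal K},$$

where the decoder $\mathcal D$ is arbitrary. We count the measurements needed to guarantee error at most $\epsilon$ for every $\mathcal G\in\mathsf F$ in three models.

- $n(\mathsf F,\epsilon)$ is the least number of samples at fixed inputs, as in $s_n$.
- $n^{\rm ran}(\mathsf F,\epsilon)$ allows randomized, adaptive sampling, with success probability at least $2/3$ for each $\mathcal G$.
- $n^{\rm lin}(\mathsf F,\epsilon)$ allows deterministic, adaptive measurements. Each is a sample or the value of an arbitrary linear functional on $C(\mathcal K;L^2)$.

Both $n^{\rm ran}$ and $n^{\rm lin}$ are at most $n$.

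### 2.3 Bounds for architectures and for approximation spaces

**Theorem 2.1.** Suppose $\mathcal K$ contains a $C^s$-ball. There are $c,C_0>0$, depending only on $d$ and this ball, with the following property. If $d_c,L\ge C_0$, $B\ge1$, $\epsilon\in(0,1]$ and $2\le\kappa\le\Lambda^c$, then

$$n^{\rm ran}(\mathsf{FNO}_{\kappa,d_c,L,B},\epsilon)\ge\Lambda^{cq}.$$

Let $\mathcal N(\mathcal K,\delta)$ be the least number of closed $L^2$-balls of radius $\delta$ covering $\mathcal K$. Define

$$h_{\mathcal K}(m)=\min\big\{m^5,\ \log\mathcal N(\mathcal K,e^{-m^2})\big\},\qquad m>0.$$

**Theorem 2.2.** Let $\mathcal K'\subset\mathcal K$ be convex and Hölder-bounded, with more than one element. There is $c=c(d,\gamma,\mathcal K')>0$ such that, for all sufficiently small $\epsilon$,

$$\log n^{\rm ran}(\mathsf U^\gamma,\epsilon)\ge c\,h_{\mathcal K'}(c\,\epsilon^{-1/\gamma}).$$

If $\mathcal K'$ spans an infinite-dimensional space, the same bound holds for $n^{\rm lin}$.

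### 2.4 Overview of the proofs of Theorems 2.1 and 2.2

As in [2, 7, 8], we hide a localized network from the samples. The task is to fit the largest possible number of disjointly supported networks into one architecture. Ours test whether the input has prescribed values at about $q$ points of $D$.

Call a nonempty finite set $X$ *$r$-spaced* if $X\subset[r,1-r]^d$ and its points are at mutual $\ell^\infty$-distance at least $r$. An example is

$$X_{\nu,J}=D\cap\bigcup_{j=1}^J\big(y_j+\nu^{-1}\mathbb Z^d\big),\qquad y_j=\frac{j}{\nu(J+1)}(1,\dots,1).$$

It has $J\nu^d$ points and is $\frac1{\nu(J+1)}$-spaced.

**Proposition 2.3 (localized FNOs).** Given $\alpha\in(0,1]$ and $M,C_1\ge1$, there are integers $A,\lambda_0$, depending only on these numbers and $d$, such that the following holds. Let $w,\ell\ge1$ and $\kappa\ge2$ be integers, let $\lambda\ge\max\{\lambda_0,w,\ell,\kappa\}$, and let $r,\eta\in[\lambda^{-C_1},1]$. Let $X$ be $r$-spaced, and suppose that

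$$\text{(a)}\ \ |X|\le w^2\ell\qquad\text{or}\qquad\text{(b)}\ \ X=X_{\kappa-1,\,w\ell}.$$

Then there are functionals $\Pi_z:L^2\to[0,1]$, indexed by $z\in[-M,M]^X$, such that:

1. $\Pi_z\Pi_{z'}\equiv0$ whenever $|z-z'|_\infty\ge\eta$.
2. $\Pi_z(u)\ge1/2$ whenever $\|u\|_\alpha\le M$ and $u|_X=z$.
3. $t\,\Pi_z\in\mathsf{FNO}_{\kappa,d_c,L,B}$ whenever $d_c\ge Aw$, $L\ge A\ell$, $B\ge1$ and $|t|\le(d_cB)^{L/4}\lambda^{-A}$.

The proof is in Appendix A. Its only nonlocal operation is one spatial average, as in the averaging neural operators of [10] and the encoders of [7]. Case (a) adapts the known device of storing $w^2$ values in a bounded number of layers of width $O(w)$; see [5, 15].

For a general convex input set, the points must be adapted to that set. We select them greedily, in the spirit of [13].

**Lemma 2.4.** Let $\mathcal K'$ be closed and convex, with more than one element, and suppose $\|u\|_\alpha\le M$ on $\mathcal K'$. Let $\lambda$ be sufficiently large and let $1\le q_0\le\lambda$ be an integer. Then there is a $\lambda^{-4/\alpha}$-spaced set $X$ of $J\le q_0$ points such that:

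1. At least $\lambda^J$ vectors in $(\lambda^{-6}\mathbb Z)^X$ are restrictions of elements of $\mathcal K'$.
2. Either $J=q_0$ or $\log\mathcal N(\mathcal K',1/\lambda)\le4J\log\lambda$.

In $\Sigma_m$ we can take $w\asymp\ell\asymp m$ and $\log\lambda\asymp m^2$. A network then tests up to about $m^3$ values, each to about $m^2$ bits. This is the source of the exponent $5$.

A linear measurement can see all the localized networks at once, so the bound on $n^{\rm lin}$ needs a further step. We cancel the measurements of one network by adding an oscillating correction. The correction requires a much larger FNO, but its amplitude is so small that the sum stays in $\mathsf U^\gamma$. Appendix B contains these arguments.

## 3 Upper bounds in the uniform norm

### 3.1 Main result and exact widths

**Theorem 3.1.** Let $\mathcal K\subset L^2$ be compact and $\epsilon\in(0,1]$. There is a constant $C$, depending only on $d$ and $\sup_{u\in\mathcal K}\|u\|_{L^2}$, such that every architecture satisfies

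$$n(\mathsf{FNO}_{\kappa,d_c,L,B},\epsilon)\le(2^L\kappa\Lambda)^{Cq}.$$

With $C$ depending also on $\gamma$,

$$\log n(\mathsf U^\gamma,\epsilon)\le C\,h_{\mathcal K}(C\epsilon^{-1/\gamma}).$$

Under the assumptions of Theorem 2.1, it follows that

$$\log n(\mathsf{FNO}_{\kappa,d_c,L,B},\epsilon)\asymp d_c(d_c+\kappa^d)L\,\big(L\log(d_cB)+\log(1/\epsilon)\big).$$

For convex Hölder-bounded $\mathcal K$, the second bound matches Theorem 2.2 with $\mathcal K'=\mathcal K$.

**Corollary 3.2.** We have

$$\log n(\mathsf U^\gamma,\epsilon)\asymp\epsilon^{-a/\gamma}\quad(\epsilon\to0),\qquad s_n(\mathsf U^\gamma)\asymp(\log n)^{-\gamma/a}\quad(n\to\infty),$$

where $a$ is given by the following table.

| Compact input set $\mathcal K$ | $a$ |
|---|---|
| convex, Hölder-bounded, of finite positive dimension | $2$ |
| $\{u:\lvert\widehat u(k)\rvert\le e^{-\lvert k\rvert^\beta}\text{ for all }k\in\mathbb Z^d\}$, $\beta>0$ | $\min\{5,\ 2+2d/\beta\}$ |
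| any set containing a $C^s$-ball | $5$ |

The same order holds for $\log n^{\rm ran}$ in all three cases, and for $\log n^{\rm lin}$ in the last two.

*Proof.* In the first case, $\log\mathcal N(\mathcal K,\delta)\asymp\log(1/\delta)$. In the second, truncating at frequencies of order $(\log(1/\delta))^{1/\beta}$ and comparing volumes gives $\log\mathcal N(\mathcal K,\delta)\asymp(\log(1/\delta))^{1+d/\beta}$. In the third, take $\mathcal K'$ to be the $C^s$-ball, whose entropy has order $\delta^{-d/s}$ [6].

In each case the functions $h$ in Theorems 2.2 and 3.1 have order $m^a$. Inverting the resulting bounds gives the widths. ∎

**Remark 3.3.** On the closure of a $C^s$-ball, sampling on a net recovers every $1$-Lipschitz operator with error $O((\log n)^{-s/d})$. For $\gamma<5s/d$, the parametrically efficient class $\mathsf U^\gamma$ is therefore strictly harder to learn uniformly than the whole Lipschitz class.

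**Remark 3.4.** The lower bound does not extend from linear to continuous nonlinear measurements. The continuous nonlinear width of $\mathsf U^\gamma$ in the uniform norm decays algebraically (Appendix C.2). For $C^k$ functionals, by contrast, [9, Theorem 2.10] gives a logarithmic lower bound for both widths.

### 3.2 Outline of the proof of Theorem 3.1

The main step is to find a small set of inputs that nearly attains the uniform distance between any two FNOs.

**Proposition 3.5.** Put $\bar\Lambda=2^L\kappa\Lambda$. With $C$ as in the first part of Theorem 3.1, there is a set $Z\subset\mathcal K$ with

$$|Z|\le\min\big\{\bar\Lambda^{Cq},\ \mathcal N(\mathcal K,\bar\Lambda^{-C})\big\}$$

such that all $\Psi_1,\Psi_2\in\mathsf{FNO}_{\kappa,d_c,L,B}$ satisfy

$$\|\Psi_1-\Psi_2\|_{\mathcal K}\le\max_{u\in Z}\|\Psi_1(u)-\Psi_2(u)\|_{L^2}+\epsilon.$$

To see the idea, let one party hold the parameters and another the input. The first party never needs to transmit a Fourier multiplier. It can receive the retained Fourier coefficients, apply the multiplier, and return the result. A whole evaluation then exchanges $O(q)$ numbers. By the rectangle property of communication protocols [14], one input per possible transcript suffices. The full proof is in Appendix C.1.

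*Proof of Theorem 3.1.* For the first claim, sample on $Z$ and return any FNO in the class that fits the data.

For the second, take $m=\lceil(5/\epsilon)^{1/\gamma}\rceil$ and apply Proposition 3.5 to $\Sigma_m$ with tolerance $m^{-\gamma}$. Here $q\le2m^3$ and $\log\bar\Lambda\le Cm^2$, so $\log|Z|\le Ch_{\mathcal K}(Cm)$.

Suppose $\mathcal G_1,\mathcal G_2\in\mathsf U^\gamma$ agree on $Z$. Since $\Sigma_m$ is compact, there are $\Psi_i\in\Sigma_m$ with $\|\mathcal G_i-\Psi_i\|_{\mathcal K}\le m^{-\gamma}$. These networks differ by at most $2m^{-\gamma}$ on $Z$, and hence by at most $3m^{-\gamma}$ on $\mathcal K$. Thus $\|\mathcal G_1-\mathcal G_2\|_{\mathcal K}\le5m^{-\gamma}\le\epsilon$. The decoder may return any element of $\mathsf U^\gamma$ that fits the data. ∎

## 4 Conclusion

The best possible uniform version of [9, Theorem 3.3] has rate $(\log n)^{-\gamma/5}$. This rate holds on every compact input set, and it cannot be improved on any set containing a ball of smooth functions. For uniform learning, an FNO behaves like a network with input dimension $d_c(d_c+\kappa^d)L$. Deleting all Fourier multipliers except one average leaves the logarithm of its sample complexity unchanged up to constants.

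Our lower bounds use the ReLU activation and exact spatial integrals. We have not treated smooth activations or randomized linear measurements. Exponential complexity persists for $1$-Lipschitz targets (Remark B.2), but we have not determined the sharp exponent under that additional constraint.

## A Localized FNOs: proof of Proposition 2.3

Constants in this appendix depend only on $d,\alpha,M,C_1$. Note that $|X|\le\lambda^{d+3}$ in both cases.

A *block* is a pointwise network

$$v_0=v\in\mathbb R,\qquad v_j=\sigma(W_jv_{j-1}+b_j(x)),\quad 1\le j\le L_0,$$

with scalar output, constant depth $L_0$, width $O(w)$ and parameters bounded by $\lambda^{O(1)}$. Its biases are trigonometric polynomials with frequencies $|k|_\infty<\kappa$. We use the identities

$$a=\sigma(a)-\sigma(-a),\qquad |a|=\sigma(a)+\sigma(-a),\qquad \min\{a,b\}=a-\sigma(a-b),$$

and write $\operatorname{clip}(a)=\sigma(a)-\sigma(a-1)$.

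**Step 1: windows.** Let $\xi(x)\in\mathbb R^{2d}$ list the cosines and sines of the coordinates of $2\pi x$. Let $|x|_{\mathbb T}$ be the $\ell^\infty$-distance from $x$ to $\mathbb Z^d$. Then

$$4|x-y|_{\mathbb T}\le|\xi(x)-\xi(y)|_2\le|\xi(x)-\xi(y)|_1\le4\pi d\,|x-y|_{\mathbb T}. \tag{A.1}$$

Choose $C_d$ so that a uniformly random unit vector $a\in\mathbb R^{2d}$ satisfies $\mathbb P(|\langle a,e\rangle|<t)\le C_dt$ for all unit vectors $e$ and all $t>0$. Put

$$\Delta=\frac r{C_dw^4},\qquad\rho=\lambda^{-C_2},\qquad\vartheta=2\pi d\,\kappa^{d+1}M\rho.$$

Take the constant $C_2$ so large that

$$\rho\le r/2,\qquad4\pi d\rho\le\Delta/8,\qquad|X|(2\pi d)^d(M\rho^\alpha+\vartheta)\le\eta/8. \tag{A.2}$$

For an integer $\nu\ge1$, define

$$\omega^\nu_y(x)=\sigma\Big(2-\frac{|\xi(\nu x)-\xi(\nu y)|_1}{2\nu\rho}\Big).$$

By (A.1), this function vanishes at $\ell^\infty$-distance at least $\rho$ from $y+\nu^{-1}\mathbb Z^d$. It is at least $1$ within distance $\rho/(2\pi d)$ of that lattice.

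In Steps 2 and 3 we construct a sum $F_z(v,x)\ge0$ of at most $\ell$ blocks with the following properties, for $x\in D$ and $y\in X$.

- **(T1)** $F_z(v,x)=0$ if $x$ has $\ell^\infty$-distance at least $\rho$ from $X$.
- **(T2)** $F_z(v,x)\le|v-z_y|+\vartheta$ if $|x-y|_\infty<\rho$.
- **(T3)** $F_z(v,x)\ge\min\{1,|v-z_y|\}-\vartheta$ if $|x-y|_\infty\le\rho/(2\pi d)$.

The open cubes in (T2) are disjoint and contained in $D$.

**Step 2: case (a).** Set

$$F_z(v,x)=\sum_{y\in X}\min\{\omega_y^1(x),|v-z_y|\}. \tag{A.3}$$

Properties (T1)–(T3) are immediate. It remains to show that the sum over any $X'\subset X$ with $|X'|\le w^2$ is one block.

Distinct $y,y'\in X'$ satisfy $|\xi(y)-\xi(y')|_2\ge4r$. By a union bound, there is a unit vector $a$ such that the values of $\varphi(x)=\langle a,\xi(x)\rangle$ on $X'$ are $\Delta$-separated. Order $X'$ by these values and split it into at most $w$ consecutive groups of at most $w$ points. Let $I_i$ be the smallest interval containing the values of $\varphi$ on group $i$. These intervals are at mutual distance at least $\Delta$.

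If $y$ is the $j$-th point of group $i$, put $\zeta_{ij}=\xi(y)$ and $z_{ij}=z_y$. For unused indices put $\zeta_{ij}=0$ and $z_{ij}=0$. Define

$$\chi_i(x)=\operatorname{clip}\Big(3-\tfrac8\Delta\operatorname{dist}(\varphi(x),I_i)\Big),\qquad g(x)=\sum_i\operatorname{clip}\Big(2-\tfrac8\Delta\operatorname{dist}(\varphi(x),I_i)\Big).$$

The following expression is a block:

$$\sum_{j=1}^w\min\Big\{2g,\ \ \sigma\Big(2-\frac{|\xi(x)-\sum_i\chi_i\zeta_{ij}|_1}{2\rho}\Big),\ \ \Big|v-\sum_i\chi_iz_{ij}\Big|\Big\}. \tag{A.4}$$

Where $g>0$, exactly one $\chi_i$ equals $1$ and the others vanish. The middle entries of (A.4) are then the windows of group $i$. Unused indices contribute zero, because $|\xi(x)|_1\ge1\ge4\rho$.

Conversely, suppose $\omega^1_y(x)>0$ for some $y\in X'$. Then $|\varphi(x)-\varphi(y)|\le\Delta/8$ by (A.1) and (A.2). Hence $g(x)=1$ and the selected group is that of $y$. Since $\omega^1_y\le2$, expression (A.4) equals the required sum everywhere.

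**Step 3: case (b).** Let $\nu=\kappa-1$. On each grid $D\cap(y_j+\nu^{-1}\mathbb Z^d)$, discrete Fourier inversion interpolates $z$ with frequencies in $\{0,\dots,\nu-1\}^d$ and coefficients of modulus at most $M$. Let $p_j$ be the real part of this interpolant. Its Lipschitz constant is at most $2\pi d\,\nu^{d+1}M\le\vartheta/\rho$. Lattice points outside $D$ have distance at least $r$ from $D$. Therefore

$$F_z(v,x)=\sum_{j=1}^{w\ell}\min\{\omega_{y_j}^\nu(x),|v-p_j(x)|\}$$

satisfies (T1)–(T3). Both $\xi(\nu x)$ and $p_j(x)$ are admissible biases, so any $w$ terms of this sum form a block.

**Step 4: localization.** Put

$$V_z(u)=\int_DF_z(u(x),x)\,dx,\qquad\tau=\frac\eta4\Big(\frac\rho{\pi d}\Big)^d,\qquad\Pi_z=\sigma(1-V_z/\tau). \tag{A.5}$$

Suppose $|z_y-z_y'|\ge\eta$ for some $y\in X$. Then $\min\{1,|v-z_y|\}+\min\{1,|v-z'_y|\}\ge\eta$ for all $v$. By (T3) and (A.2), every $u\in L^2$ satisfies

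$$V_z(u)+V_{z'}(u)\ge\Big(\frac\rho{\pi d}\Big)^d(\eta-2\vartheta)\ge2\tau.$$

This proves assertion 1. If $\|u\|_\alpha\le M$ and $u|_X=z$, then (T1), (T2) and (A.2) give

$$V_z(u)\le|X|(2\rho)^d(M\rho^\alpha+\vartheta)\le\tau/2.$$

This proves assertion 2.

**Step 5: realization.** Let $R=\lambda^{O(1)}\ge1$ bound the parameters of all blocks. In each block, divide $W_j$ by $R$ and $b_j$ by $R^j$. All parameters are now bounded by $1$, and by positive homogeneity the output is multiplied by $R^{-L_0}$.

Run the rescaled blocks one after another. Two extra channels carry $\sigma(\pm u)$, and a third accumulates the outputs. One further layer, using the multiplier at frequency zero, computes

$$\sigma\big(R^{-L_0}\tau-R^{-L_0}V_z(u)\big)=R^{-L_0}\tau\,\Pi_z(u).$$

For a large enough constant $A\ge4$, this uses width at most $Aw$ and depth at most $A\ell/2\le L/2$, and $R^{-L_0}\tau\ge\lambda^{-A}$.

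Use one layer to copy the result to all $d_c$ channels. At least $L/4$ layers remain. In each of them set every entry of $W_j$ equal to $B$, which multiplies the result by $d_cB$. A projection $Q$ with a single nonzero entry in $[-1,1]$ now yields $t\,\Pi_z$ for any $|t|\le(d_cB)^{L/4}\lambda^{-A}$. This proves assertion 3. ∎

## B Proofs of the lower bounds

### B.1 Proof of Theorem 2.1

We use the following standard observation.

**Lemma B.1.** Suppose $\mathsf F$ contains $0$ and $N$ operators of norm greater than $2\epsilon$, no two of which are nonzero at the same input. Then $n^{\rm ran}(\mathsf F,\epsilon)\ge N/3$.

*Proof.* Run an algorithm with $n$ samples on the target $0$. Among the $N$ operators there is one, $\mathcal G$, that is nonzero at some queried input with probability at most $n/N$. Outside this event, the runs on $0$ and on $\mathcal G$ coincide, so they cannot both succeed. Adding the two success probabilities gives $4/3\le1+n/N$. ∎

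Take $A,\lambda_0$ from Proposition 2.3 with $\alpha=M=1$ and $C_1=4s+2$. Set

$$w=\lfloor d_c/A\rfloor,\qquad\ell=\lfloor L/A\rfloor,\qquad\lambda=\Lambda^{1/(5A)}.$$

Note that $\lambda\ge d_c^{L/(5A)}$. For large $C_0$ and $c\le1/(5A)$, the number $\lambda$ is thus at least $w$, $\ell$, $\kappa$ and any prescribed constant.

Let $X$ be the larger of $X_{1,w^2\ell}$ and $X_{\kappa-1,w\ell}$. Then $|X|\gtrsim q$, and $X$ is $r$-spaced with $r=\lambda^{-4}$.

Fix $\psi\in C_c^\infty((-\frac12,\frac12)^d)$ with $\psi(0)=1$, and put $S=\lceil\lambda\rceil$. For a small constant $c_1>0$, the $S^{|X|}$ functions

$$u(x)=c_1r^s\sum_{y\in X}t_y\,\psi\Big(\frac{x-y}r\Big),\qquad t_y\in\{1/S,2/S,\dots,1\},$$

belong to $\mathcal K$ and satisfy the Hölder bound with $\alpha=M=1$. Their restrictions $z$ to $X$ are separated by $c_1r^s/S\ge\eta:=\lambda^{-4s-2}$.

Since $5\lambda^A\le\Lambda^{1/4}\le(d_cB)^{L/4}/\epsilon$, Proposition 2.3 places the corresponding operators $5\epsilon\,\Pi_z$ in $\mathsf{FNO}_{\kappa,d_c,L,B}$. Their norms are at least $5\epsilon/2$, and their pairwise products vanish. Lemma B.1 gives $n^{\rm ran}\ge\lambda^{|X|}/3\ge\Lambda^{cq}$ after decreasing $c$. ∎

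**Remark B.2.** Large weights and large Lipschitz constants are not needed for exponential complexity. In this construction take $\kappa=2$, a large integer $\lambda=w=\ell$, and $X=X_{1,\lambda^3}$. The functional $V_z$ is $1$-Lipschitz on $L^2$. For a large constant $C$, the operators $\lambda^{-C}\Pi_z$ are therefore $1$-Lipschitz FNOs with parameters bounded by $1$, and they lie in $\mathsf U^\gamma$. Lemma B.1 shows that such operators require $\exp(\epsilon^{-c'})$ samples for some $c'>0$.

### B.2 Proof of Lemma 2.4

Put $\delta=\lambda^{-3}$ and $r=\lambda^{-4/\alpha}$. The set $\mathcal K_0=\mathcal K'-\mathcal K'$ is symmetric, convex and compact in $C(D)$. For large $\lambda$, its elements vary by less than $\delta$ over distances at most $r$.

Successively choose $f_i\in\mathcal K_0$ and $x_i\in[r,1-r]^d$ with

$$f_i(x_j)=0\quad(j<i),\qquad f_i(x_i)\ge\delta.$$

Stop after $q_0$ steps, or earlier if no choice exists. The first step is possible for large $\lambda$. The resulting set $X=\{x_1,\dots,x_J\}$ is $r$-spaced.

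Write $f_i=u_i^+-u_i^-$ with $u_i^\pm\in\mathcal K'$. By convexity,

$$u_t=\frac1J\sum_{i=1}^J(u_i^-+t_if_i)\in\mathcal K'\qquad\text{for }t\in[0,1]^J.$$

The value $u_t(x_i)$ depends only on $t_1,\dots,t_i$. As $t_i$ varies, it sweeps an interval of length at least $\delta/J\ge\lambda^{-4}$, which contains at least $\lambda$ points of $\lambda^{-6}\mathbb Z$. Choosing $t_1,\dots,t_J$ in turn proves assertion 1.

Now suppose $J<q_0$. Every element of $\mathcal K_0$ that vanishes on $X$ is then bounded by $\delta$ on $[r,1-r]^d$, and hence by $2\delta$ on $D$.

Choose $g_1,\dots,g_J\in\mathcal K_0$ maximizing $|\det(g_i(x_j))|$. The maximum is positive, as the $f_i$ show. By Cramer's rule, each $f\in\mathcal K_0$ agrees on $X$ with some $\sum_ic_ig_i$, where $|c_i|\le1$. The function $(f-\sum_ic_ig_i)/(J+1)$ belongs to $\mathcal K_0$ and vanishes on $X$. Thus

$$\Big\|f-\sum_ic_ig_i\Big\|_{C(D)}\le2(J+1)\delta.$$

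Round the $c_i$ toward zero to multiples of $\delta$. The total error is at most $2(J+1)\delta+2MJ\delta\le1/\lambda$. There are at most $(2\lambda^3+1)^J\le\lambda^{4J}$ rounded coefficient vectors. Since $\mathcal K'$ lies in a translate of $\mathcal K_0$, assertion 2 follows. ∎

### B.3 Proof of Theorem 2.2

We may replace $\mathcal K'$ by its closure. Let $\alpha$ and $M\ge1$ be its Hölder parameters, and take $A$ from Proposition 2.3 with $C_1=\max\{6,4/\alpha\}$. For small $\epsilon$, set

$$m=\lfloor(17\epsilon)^{-1/\gamma}\rfloor,\quad\kappa=2,\quad w=\ell=\lfloor m/A\rfloor,\quad\lambda=e^{m^2/(4A)},\quad\eta=\lambda^{-6}.$$

Lemma 2.4 with $q_0=w^2\ell$ gives a set $X=\{x_1,\dots,x_J\}$ such that

$$J\log\lambda\ge\min\big\{q_0\log\lambda,\ \tfrac14\log\mathcal N(\mathcal K',1/\lambda)\big\}\ge c\,h_{\mathcal K'}(c\,\epsilon^{-1/\gamma}). \tag{B.1}$$

Let $G=\eta\mathbb Z\cap[-M,M]$. Case (a) of Proposition 2.3 gives functionals $\Pi_z$, $z\in G^J$, whose pairwise products vanish. They lie in $\Sigma_m$ because $(me^m)^{m/4}\ge\lambda^A$. At least $\lambda^J$ of them satisfy $\|\Pi_z\|_{\mathcal K}\ge1/2$; call their indices *realized*.

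**Step 1: randomized sampling.** Each $\frac12m^{-\gamma}\Pi_z$ belongs to $\mathsf U^\gamma$: it lies in $\Sigma_j$ for $j\ge m$, and we approximate it by $0$ for $j<m$. For realized $z$, its norm exceeds $2\epsilon$. Lemma B.1 gives $n^{\rm ran}\ge\lambda^J/3\ge\lambda^{J/2}$, and (B.1) proves the first claim.

**Step 2: oscillating sums.** For an array of signs $\varsigma=(\varsigma_{i,g})_{i\le J,\,g\in G}$, define

$$\chi_\varsigma(z)=\prod_{i=1}^J\varsigma_{i,z_i},\qquad\Xi_\varsigma=\sum_{z\in G^J}\chi_\varsigma(z)\,\Pi_z.$$

At most one term is nonzero at each input, so $|\Xi_\varsigma|\le1$. We claim that $\Xi_\varsigma\in\Sigma_{m_1}$ with $m_1=\lceil\lambda^{C}\rceil\ge m$, where $C$ does not depend on $J$.

By (A.3) and (A.5), $V_z=\sum_iV_{i,z_i}$, where

$$V_{i,g}(u)=\int_D\min\{\omega^1_{x_i},|u-g|\}\,dx.$$

Compute these $J|G|\le\lambda^8$ numbers in parallel. Then run the recursion

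$$T_0^{+1}=0,\qquad T_0^{-1}=\tau,\qquad T_i^{e}=\min_{g\in G}\big(T_{i-1}^{\,e\varsigma_{i,g}}+V_{i,g}\big),\quad e=\pm1.$$

By induction, $T_J^e=\min_z\big(V_z+\tau\mathbf 1_{\{\chi_\varsigma(z)\ne e\}}\big)$. Since $V_z\ge0$ and the $\Pi_z$ have vanishing products,

$$\Xi_\varsigma=\sigma(1-T_J^{+1}/\tau)-\sigma(1-T_J^{-1}/\tau).$$

This computation has width, depth and parameters bounded by a fixed power of $\lambda$, which proves the claim.

**Step 3: cancelling the measurements.** Consider a deterministic adaptive algorithm with $n\ge1$ measurements, and run it on the target $0$. On operators with constant outputs, each of its measurements amounts to one scalar linear functional. Hence there is a subspace $Y\subset\mathbb R^{G^J}$ with $\dim Y\le n$ such that all these measurements vanish on $\sum_za_z\Pi_z$ whenever $a\perp Y$.

Let $P_Y$ be the orthogonal projection onto $Y$, and let $e_z$ be the coordinate vectors. We use a trace argument familiar from compressed sensing [4]. Since $\sum_z|P_Ye_z|_2^2\le n$, some realized index $z_*$ satisfies

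$$|P_Ye_{z_*}|_2\le\delta:=\sqrt{n\lambda^{-J}}.$$

For independent uniform signs, $\mathbb E\,\chi_\varsigma(z)\chi_\varsigma(z')=\mathbf 1_{\{z=z'\}}$. The family $\{\chi_\varsigma\}$ is also symmetric. Therefore

$$\max_\varsigma\,\langle y,P_Y\chi_\varsigma\rangle\ge\big(\mathbb E\langle y,\chi_\varsigma\rangle^2\big)^{1/2}=|y|_2\qquad\text{for all }y\in Y.$$

By separation, the convex hull of the vectors $P_Y\chi_\varsigma$ contains the unit ball of $Y$. Carathéodory's theorem gives arrays $\varsigma^0,\dots,\varsigma^n$ and convex weights $c_0,\dots,c_n$ with

$$P_Ye_{z_*}=\delta\sum_{i=0}^nc_iP_Y\chi_{\varsigma^i}.$$

All the measurements therefore vanish on

$$\mathcal G=\tfrac14m^{-\gamma}\Big(\Pi_{z_*}-\delta\sum_{i=0}^nc_i\,\Xi_{\varsigma^i}\Big).$$

By Step 2, $\mathcal G\in\Sigma_{m_2}$ with $m_2=(n+2)m_1$.

**Step 4: membership in $\mathsf U^\gamma$.** If $\mathcal K'$ is infinite-dimensional, it contains simplices of every dimension. Hence $\log\mathcal N(\mathcal K',1/\lambda)/\log\lambda\to\infty$, and (B.1) shows that $J\to\infty$ as $\epsilon\to0$.

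Suppose $n\le\lambda^{J/(4\gamma+2)}$. For small $\epsilon$,

$$\delta\,m_2^\gamma\le(3m_1)^\gamma\,n^{\gamma+1/2}\lambda^{-J/2}\le(3m_1)^\gamma\lambda^{-J/4}\le\tfrac14.$$

In particular $\delta\le1/4$, so

$$\tfrac1{16}m^{-\gamma}\le\|\mathcal G\|_{\mathcal K}\le\tfrac12m^{-\gamma}.$$

Approximate $\mathcal G$ in $\Sigma_j$ by $0$ if $j<m$, by $\frac14m^{-\gamma}\Pi_{z_*}$ if $m\le j<m_2$, and by itself if $j\ge m_2$. In each case the error is at most $\frac12j^{-\gamma}$. Thus $\pm\mathcal G\in\mathsf U^\gamma$.

The algorithm receives only zeros on both targets, so it returns the same output for both. On one of them its error is at least $m^{-\gamma}/16>\epsilon$. Hence $n^{\rm lin}>\lambda^{J/(4\gamma+2)}$, and (B.1) completes the proof. ∎

## C Proofs of the upper bounds

### C.1 Proof of Proposition 3.5

Write $\mathcal L_0=P$ and $\mathcal L_{L+1}=Q$. All norms below are $L^2$-norms. By Parseval's identity, each $\mathcal L_j$ is $2d_cB$-Lipschitz and satisfies $\|\mathcal L_j(0)\|\le B\sqrt{d_c(2\kappa)^d}$.

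Every FNO in the class is thus $\bar\Lambda^3$-Lipschitz. Since $\bar\Lambda\ge2/\epsilon$, choosing one point of $\mathcal K$ in each ball of a minimal $\bar\Lambda^{-6}$-cover gives a suitable set $Z$. It remains to construct one with $|Z|\le\bar\Lambda^{Cq}$.

**Step 1: a rounded evaluation.** Let $\mathcal T$ be the space of $\mathbb R^{d_c}$-valued trigonometric polynomials with frequencies $|k|_\infty<\kappa$. Its dimension is at most $(2\kappa)^dd_c$. Fix an orthonormal basis, and let $P_{\mathcal T}$ be the orthogonal projection. Let $[\,\cdot\,]$ denote coordinatewise rounding to the nearest point of $\delta\mathbb Z$, with a fixed rule for ties.

Given parameters $\theta$ and an input $u\in\mathcal K$, set $v_{-1}=u$ and $v_0=[P]u$. For $1\le j\le L$, set

$$a_j=[P_{\mathcal T}v_{j-1}],\qquad a_j'=[K_ja_j+b_j],\qquad v_j=\sigma([W_j]v_{j-1}+a_j').$$

Finally, let $\widetilde\Psi_\theta(u)=v_{L+1}=[Q]v_L$.

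Because $K_j=K_jP_{\mathcal T}$, we have

$$\|v_j-\mathcal L_j(v_{j-1})\|\le\bar\Lambda^{C}\delta\,(1+\|v_{j-1}\|),\qquad0\le j\le L+1.$$

If $\bar\Lambda^C\delta\le1$, this implies

$$1+\|v_j\|\le\|\mathcal L_j(0)\|+3d_cB\,(1+\|v_{j-1}\|).$$

All $\|v_j\|$ are therefore bounded by a fixed power of $\bar\Lambda$. Propagating the errors through the remaining layers gives $\|\widetilde\Psi_\theta(u)-\Psi_\theta(u)\|\le\bar\Lambda^{C'}\delta$. Choose $\delta=\bar\Lambda^{-C''}$ so that this error and $\delta$ are both at most $\epsilon/5$.

**Step 2: transcripts.** Define

$$\mathsf T(\theta,u)=\big([P],[Q],[W_1],\dots,[W_L],\ a_1,a_1',\dots,a_L,a_L'\big).$$

This list has at most $2d_c+d_c^2L+2(2\kappa)^dd_cL\le Cq$ real coordinates. Each is a multiple of $\delta$ bounded by a fixed power of $\bar\Lambda$. Hence $\mathsf T$ takes at most $\bar\Lambda^{Cq}$ values.

Transcripts have the rectangle property:

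$$\mathsf T(\theta,u)=\mathsf T(\theta',u')\quad\Longrightarrow\quad\mathsf T(\theta,u')=\mathsf T(\theta,u). \tag{C.1}$$

To verify it, proceed along the list $\mathsf T(\theta,u')$. The rounded matrices depend only on $\theta$, so they agree with those of $\mathsf T(\theta,u)$. The entry $a_j$ is determined by the input and the preceding entries, so it agrees with that of $\mathsf T(\theta',u')$. The entry $a_j'$ is determined by the parameters and $a_j$, so it agrees with that of $\mathsf T(\theta,u)$. Induction proves (C.1).

Note also that $\widetilde\Psi_\theta(u)$ is determined by $u$ and $\mathsf T(\theta,u)$.

**Step 3: choice of the samples.** Define the type of a triple $(\theta_1,\theta_2,u)$ to be

$$\Big(\mathsf T(\theta_1,u),\ \mathsf T(\theta_2,u),\ \big[\|\widetilde\Psi_{\theta_1}(u)-\widetilde\Psi_{\theta_2}(u)\|\big]\Big).$$

After enlarging $C$, there are at most $\bar\Lambda^{Cq}$ types. Choose one triple of each type that occurs, and let $Z$ consist of their inputs.

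Given $(\theta_1,\theta_2,u)$, let $(\theta_1',\theta_2',u')$ be the chosen triple of the same type. By (C.1), $\mathsf T(\theta_i,u')=\mathsf T(\theta_i',u')$, and so $\widetilde\Psi_{\theta_i}(u')=\widetilde\Psi_{\theta_i'}(u')$ for $i=1,2$. Equality of the last entries of the two types now gives

$$\|\widetilde\Psi_{\theta_1}(u)-\widetilde\Psi_{\theta_2}(u)\|\le\|\widetilde\Psi_{\theta_1}(u')-\widetilde\Psi_{\theta_2}(u')\|+\delta.$$

Replacing the four rounded outputs by the exact ones costs at most $4\epsilon/5$. Since $u'\in Z$ and $\delta\le\epsilon/5$, the proposition follows. ∎

### C.2 Proof of Remark 3.4

We construct a continuous encoder $\mathsf U^\gamma\to\mathbb R^n$, with $n$ polynomial in $1/\epsilon$, from which every target can be recovered to within $2\epsilon$. The construction uses the exponential random shifts of [12].

By [9, Corollary 3.10], the $\epsilon$-entropy of $\Sigma_m$ in $\|\cdot\|_{\mathcal K}$ is at most $Cm^7\log(m/\epsilon)$ for small $\epsilon$. The $\epsilon$-entropy of $\mathsf U^\gamma$ is therefore $O(\epsilon^{-8/\gamma})$.

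Take an $\epsilon$-net $\mathcal G_1,\dots,\mathcal G_N$ with $N\ge2$ and $\log N=O(\epsilon^{-8/\gamma})$. Draw independent exponential variables $E_i$ with mean $t=\epsilon/\log(8N)$, and put

$$\varphi_i(\mathcal G)=E_i-\|\mathcal G-\mathcal G_i\|_{\mathcal K},\qquad g_i=\sigma\big(\varphi_i-\max_{j\ne i}\varphi_j\big).$$

The $g_i$ are $2$-Lipschitz, and at most one is positive at any point. For fixed $\mathcal G$, conditioning on the other variables gives $\mathbb P(g_i>t)\ge e^{-1}\mathbb P(g_i>0)$. Summing over $i$, we find that

$$\max_ig_i(\mathcal G)>t\quad\text{and}\quad\max_iE_i\le\epsilon$$

hold together with probability at least $e^{-1}-1/8>1/5$.

By a union bound, there are $O(t^{-8/\gamma})$ draws, all with $\max_iE_i\le\epsilon$, such that each point of a $t/2$-net has $\max_ig_i>t$ in some draw. For each draw, record the pair $(\sum_ig_i,\sum_ii\,g_i)$.

For every $\mathcal G\in\mathsf U^\gamma$, some recorded pair is nonzero. Its ratio identifies an index $i$ maximizing $\varphi_i(\mathcal G)$ in that draw. This maximum is at least $-\epsilon$, so $\|\mathcal G-\mathcal G_i\|_{\mathcal K}\le E_i+\epsilon\le2\epsilon$. ∎
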